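# A Short Convergence Proof for the Cyclic Subgradient Projection Algorithm on Riemannian Manifolds with Lower Bounded Curvatures

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Li and Yao proved that, on a complete Riemannian manifold with sectional curvature bounded from below, the cyclic subgradient projection algorithm solves a consistent convex feasibility problem when its relaxation parameters stay in a compact subinterval of a range determined by the curvature bound and the initial point. They also proved finite termination when the step sizes use negative target levels that some point satisfies. We give a short, self-contained proof of both theorems. It replaces Toponogov's theorem and hyperbolic trigonometry by the minimization of one function on an interval. The proof uses a curvature bound only on one ball, centered at a solution and containing the initial point. It therefore applies on every complete manifold, with a range of parameters that depends on this ball. An example shows that the upper end of the range cannot be increased in general.

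**Keywords** Convex feasibility problem · Cyclic subgradient projection algorithm · Riemannian manifold · Sectional curvature · Second variation

**Mathematics Subject Classification** 90C25 · 65K05 · 53C22

## 1 Introduction

The convex feasibility problem (CFP) asks for a common point of finitely many closed convex sets; see [1] for a survey in Hilbert spaces. When the sets are described by convex inequalities, the method of Censor and Lent [2] visits the inequalities in turn and takes a subgradient step of Polyak's type [3] whenever the current one is violated. Its Euclidean analysis rests on one fact: each step lowers the squared distance to a solution by a multiple of the squared step length.

On a Riemannian manifold, where the steps follow geodesics [4], this fact depends on the curvature. Bento and Melo [5] treated non-negative sectional curvature. Wang, Li and Yao [6] allowed any lower bound $\kappa<0$ and assumed that the relaxation parameters satisfy

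$$0<\inf_k\alpha_k\le\sup_k\alpha_k<2\hbar\big(2\sqrt{|\kappa|}\,r_0\big),\qquad \hbar(t):=\frac{\tanh t}{t}. \tag{1}$$

Here $r_0<\infty$ is the distance from the initial point to the target set $C$ defined in Sect. 3. Their main result [6, Theorem 4.1] is convergence to a solution when the target levels are zero. Its companion [6, Theorem 5.1] is finite termination when they are negative.

The proof in [6] transfers each step to the hyperbolic plane by Toponogov's theorem, applies the law of cosines, and converts an estimate for $\cosh d$ into one for $d^2$. Later analyses also pass through hyperbolic comparison triangles [7–10]. The closest is that of Ferreira, Louzeiro and Prudente [8]. For one function, a constant parameter and a global curvature bound, they obtained the descent inequality (6) below in the larger range $\alpha<2\hbar(\sqrt{|\kappa|}\,r_0)$. Under a global bound, (6) also follows quickly from the inequality of Zhang and Sra [9, Lemma 6], but the proof of that inequality needs Toponogov's theorem and a further comparison argument.

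Another route is to integrate a Hessian bound for the squared distance along the step, as is done in hyperbolic space in [11, Sect. 8]. One must then know in advance a region that contains the step and, on a general manifold, deal with the cut locus. Bounds that confine the iterates of related methods to enlarged balls are given in [12]. For the gradient algorithm, the comparison argument was localized near a cluster point in [13].

The purpose of this paper is to prove both theorems of [6] without triangle comparison and without an a priori bound on the step. We add a non-negative quadratic term to the squared distance from a solution, and minimize the sum along the step. A minimizer is automatically no farther from the solution than the current iterate, so the curvature matters only in that ball. The second derivative test shows that the minimizer is not an interior point, and the first derivative test shows that it is not the starting point. Hence it is the next iterate, and this is the descent inequality.

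The second derivative estimate that we use (Lemma 3.1) is known; see Cordero-Erausquin, McCann and Schmuckenschläger [14, Lemma 3.12]. We include its short proof. Testing a distance function by smooth upper supports is Calabi's idea [15], and it also underlies maximum principle proofs of Toponogov's theorem [16]. The passage from descent to convergence follows the classical pattern of [2, 5, 6]. Our contribution is the minimization argument of Lemma 3.2, which makes a pointwise estimate sufficient with no loss in the constant.

As a by-product, the global curvature bound can be dropped, as asked in [6, Sect. 6], provided that the parameters are restricted according to the curvature of one ball. Example 4.1 shows that this restriction cannot be relaxed in general.

Section 2 fixes the notation and lists the standard facts that we use. Section 3 states the algorithm and proves the descent inequality. Convergence is proved in Sect. 4 and finite termination in Sect. 5.

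## 2 Notations and Preliminaries

Throughout, $M$ is a complete, connected, finite-dimensional Riemannian manifold with distance $d$, and $\mathbb B(z,r)$ is the closed ball with center $z$ and radius $r>0$. By the Hopf–Rinow theorem [17], closed balls are compact, geodesics are defined for all time, and any two points are joined by a minimal geodesic.

The sign of the curvature tensor $R$ is chosen so that $\langle R(X,Y)Y,X\rangle$ is the sectional curvature for orthonormal $X,Y$. If $\sigma(h,u)$ is a smooth map into $M$ and $W$ is a vector field along it, then the covariant derivatives satisfy

$$D_h\partial_u\sigma=D_u\partial_h\sigma,\qquad D_hD_uW=D_uD_hW+R(\partial_h\sigma,\partial_u\sigma)W; \tag{2}$$

see [17, Chaps. 3 and 4], where $R$ has the opposite sign.

A function $f:M\to\mathbb R$ is *convex* if it is convex along every geodesic. Its subdifferential $\partial f(x)$ consists of the vectors $g\in T_xM$ such that

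$$f(\exp_x\xi)\ge f(x)+\langle g,\xi\rangle\quad\text{for all }\xi\in T_xM. \tag{3}$$

Convex functions are continuous and have nonempty subdifferentials [4, 18].

The function $\hbar$ in (1) is continuous and strictly decreasing on $]0,\infty[$, with limits $1$ at $0$ and $0$ at $\infty$. For $a>0$, we write

$$\zeta:=a\coth a=1/\hbar(a).$$

**Definition 2.1** Let $a>0$. A ball $\mathbb B(z,r)$ is *$a$-admissible* if all sectional curvatures at its points are at least $-a^2/r^2$.

Sectional curvatures are bounded on compact sets. Hence every ball is $a$-admissible for some $a$, and, for fixed $a$ and $z$, all sufficiently small balls centered at $z$ are $a$-admissible.

## 3 Algorithm and Auxiliary Results

Let $f_i:M\to\mathbb R$ be convex for $i\in I:=\{1,\dots,m\}$. The CFP is to find a point of

$$Q:=\{x\in M: f_i(x)\le0\ \text{ for all } i\in I\}.$$

Fix *target levels* $f_i^*\le 0$, and define the *target set*

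$$C:=\{x\in M: f_i(x)\le f_i^*\ \text{ for all } i\in I\}\subseteq Q .$$

The algorithm of [5, 6], with relaxation parameters $\alpha_k>0$, reads as follows.

**Algorithm 3.1** Choose $x^0\in M$. For $k=0,1,\dots$, perform these steps.

*Step 1.* If $x^k\in Q$, stop. Otherwise, let $i_k:=(k\bmod m)+1$.

*Step 2.* If $f_{i_k}(x^k)\le0$, let $t_k:=0$ and $x^{k+1}:=x^k$.

*Step 3.* If $f_{i_k}(x^k)>0$, call $k$ *active*, choose $g^k\in\partial f_{i_k}(x^k)$, and let

$$t_k:=\alpha_k\frac{f_{i_k}(x^k)-f_{i_k}^*}{\|g^k\|},\qquad \gamma_k(t):=\exp_{x^k}\Big(-t\frac{g^k}{\|g^k\|}\Big),\qquad x^{k+1}:=\gamma_k(t_k).$$

We always assume that $Q\ne\emptyset$. Then $g^k\neq0$ by (3), and $d(x^k,x^{k+1})\le t_k$. A run that stops is regarded as converging to its last iterate. Our main hypothesis is the following.

**(A)** For some $a>0$, the point $x^0$ lies in an $a$-admissible ball $\mathbb B(z,r)$ with $z\in C$, and

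$$0<\inf_k\alpha_k\le\sup_k\alpha_k<2\hbar(a).$$

**Remark 3.1** Suppose that $C\ne\emptyset$ and $\inf_k\alpha_k>0$. If $x^0\in C$, the algorithm stops at once. Otherwise, let $z$ be a point of the closed set $C$ nearest to $x^0$, and take $r=r_0:=d(x^0,z)$. Then (A) holds in each of the following cases.

(i) The sectional curvature of $M$ is at least $\kappa<0$, and $\sup_k\alpha_k<2\hbar(\sqrt{|\kappa|}\,r_0)$. Take $a=\sqrt{|\kappa|}\,r_0$. Since $\hbar$ decreases, this covers hypothesis (1).

(ii) The sectional curvature of $M$ is non-negative, and $\sup_k\alpha_k<2$. Take $a$ small.

(iii) $M$ is arbitrary, and $\sup_k\alpha_k<2\hbar(a)$, where $a$ is so large that $\mathbb B(z,r_0)$ is $a$-admissible.

The first lemma is the only place where curvature enters.

**Lemma 3.1** (cf. [14, Lemma 3.12]) *Let $\mathbb B(z,r)$ be $a$-admissible, let $y\in\mathbb B(z,r)$, and let $v\in T_yM$ be a unit vector. Let $\tau:[0,1]\to M$ be a minimal geodesic from $y$ to $z$. Then there is a smooth function $E:\mathbb R\to\mathbb R$ such that $E(h)\ge d^2(\exp_y(hv),z)$ for all $h$, with equality at $h=0$, and*

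$$E'(0)=-2\langle v,\tau'(0)\rangle,\qquad E''(0)\le2\zeta. \tag{4}$$

*Proof* Let $V$ be the parallel field along $\tau$ with $V(0)=v$, and put

$$w(u):=\frac{\sinh(a(1-u))}{\sinh a},\qquad \sigma(h,u):=\exp_{\tau(u)}\big(h\,w(u)V(u)\big),\qquad E(h):=\int_0^1\|\partial_u\sigma\|^2\,du .$$

Since $w(0)=1$ and $w(1)=0$, the curve $\sigma(h,\cdot)$ joins $\exp_y(hv)$ to $z$. By the Cauchy–Schwarz inequality, $E(h)\ge d^2(\exp_y(hv),z)$. Equality holds at $h=0$, because $\sigma(0,\cdot)=\tau$.

We differentiate under the integral sign, using (2) and $D_h\partial_h\sigma=0$. At $h=0$ we have $\partial_u\sigma=\tau'$, $\partial_h\sigma=wV$ and $D_u\partial_h\sigma=w'V$. Therefore

$$E'(0)=2\int_0^1w'\langle V,\tau'\rangle\,du,\qquad E''(0)=2\int_0^1\Big(w'^2-w^2\langle R(V,\tau')\tau',V\rangle\Big)du. \tag{5}$$

As $\langle V,\tau'\rangle$ is constant, the first formula gives the value of $E'(0)$ in (4). The geodesic $\tau$ lies in $\mathbb B(z,r)$ and has speed at most $r$, so $\langle R(V,\tau')\tau',V\rangle\ge-a^2$. Since $w''=a^2w$, we conclude that

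$$E''(0)\le2\int_0^1(w'^2+a^2w^2)\,du=2\big[ww'\big]_0^1=2a\coth a. \qquad\square$$

The next lemma is the core of the paper.

**Lemma 3.2** *Let $\mathbb B(z,r)$ be $a$-admissible with $z\in C$. If $x^k\in\mathbb B(z,r)\setminus Q$ and $\alpha_k<2\hbar(a)$, then*

$$d^2(x^{k+1},z)\le d^2(x^k,z)-\Big(\frac2{\alpha_k}-\zeta\Big)t_k^2. \tag{6}$$

*In particular, $x^{k+1}\in\mathbb B(z,r)$.*

*Proof* We may assume that $k$ is active. Choose $\mu,\lambda$ with $\zeta<\mu<\lambda<2/\alpha_k$, and let $s$ minimize the continuous function

$$\psi(t):=d^2(\gamma_k(t),z)+p(t),\qquad p(t):=t(\lambda t_k-\mu t),$$

on $[0,t_k]$. Since $p\ge0$ on this interval,

$$d^2(\gamma_k(s),z)\le\psi(s)\le\psi(0)\le r^2 .$$

Thus Lemma 3.1 applies to $y:=\gamma_k(s)$ and $v:=\gamma_k'(s)$, with any minimal geodesic $\tau$ from $y$ to $z$. The smooth function $F(h):=E(h)+p(s+h)$ satisfies

$$F(h)\ge\psi(s+h)\ge\psi(s)=F(0)\quad\text{whenever } s+h\in[0,t_k]. \tag{7}$$

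If $0<s<t_k$, then (7) gives $F''(0)\ge0$, whereas $F''(0)\le2\zeta-2\mu<0$ by (4).

If $s=0$, then (7) gives $F'(0)\ge0$. But now $v=-g^k/\|g^k\|$, so (3) with $\xi=\tau'(0)$ and the inclusion $z\in C$ yield

$$\langle v,\tau'(0)\rangle\ge\frac{f_{i_k}(x^k)-f_{i_k}(z)}{\|g^k\|}\ge\frac{t_k}{\alpha_k}.$$

By (4), this gives $F'(0)\le(\lambda-2/\alpha_k)t_k<0$, again a contradiction.

Hence $s=t_k$, and the inequality $\psi(t_k)\le\psi(0)$ reads

$$d^2(x^{k+1},z)+(\lambda-\mu)t_k^2\le d^2(x^k,z).$$

Letting $\mu\downarrow\zeta$ and $\lambda\uparrow2/\alpha_k$ gives (6). $\square$

**Lemma 3.3** *Suppose that* (A) *holds and that Algorithm 3.1 does not stop. Then $\{x^k\}\subseteq\mathbb B(z,r)$, $t_k\to0$, and there is a constant $c>0$ such that*

$$f_{i_k}(x^k)-f_{i_k}^*\le c\,t_k\quad\text{for every active } k. \tag{8}$$

*Proof* By Lemma 3.2 and induction, all iterates lie in $\mathbb B(z,r)$. Summing (6) gives $\sum_kt_k^2<\infty$, because $\inf_k(2/\alpha_k-\zeta)>0$. Let $L>0$ bound all the $|f_i|$ on the compact ball $\mathbb B(z,r+1)$. Taking $\xi=g^k/\|g^k\|$ in (3) gives $\|g^k\|\le2L$. By the definition of $t_k$, (8) holds with $c:=2L/\inf_k\alpha_k$. $\square$

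## 4 Convergence Results

In this section $f_i^*=0$ for all $i\in I$, so that $C=Q$.

**Theorem 4.1** *If* (A) *holds, then every sequence generated by Algorithm 3.1 from $x^0$ converges to a point of $Q$.*

*Proof* We may assume that the algorithm does not stop. By Lemma 3.3, some subsequence $\{x^{k_j}\}$ converges to a point $\bar x$. Moreover, $f_{i_k}(x^k)\le ct_k$ for all $k$, since this is trivial when $k$ is not active.

Fix $i\in I$, and choose $l_j\in\{k_j,\dots,k_j+m-1\}$ with $i_{l_j}=i$. As $t_k\to0$, we have $x^{l_j}\to\bar x$, and so $f_i(\bar x)=\lim_jf_i(x^{l_j})\le0$. Thus $\bar x\in Q=C$.

Every sufficiently small ball centered at $\bar x$ is $a$-admissible and contains an iterate. By Lemma 3.2, it contains all later iterates. Hence $x^k\to\bar x$. $\square$

The three cases of Remark 3.1 give the following corollary. Case (i) contains [6, Theorem 4.1], and case (ii) is the convergence theorem of [5].

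**Corollary 4.1** *Let $r_0>0$ be the distance from $x^0$ to $Q$, and let $\inf_k\alpha_k>0$. Every sequence generated by Algorithm 3.1 from $x^0$ converges to a point of $Q$ in each of the following cases:*

(i) *the sectional curvature is at least $\kappa<0$, and $\sup_k\alpha_k<2\hbar(\sqrt{|\kappa|}\,r_0)$;*

(ii) *the sectional curvature is non-negative, and $\sup_k\alpha_k<2$;*

(iii) *$M$ is any complete manifold, and $\sup_k\alpha_k$ is below a positive threshold depending only on $M$, $Q$ and $x^0$.*

The following example is not needed for the proofs. It shows that, for every $a>0$, the number $2\hbar(a)$ in (A) cannot be replaced by a larger one. Functions built from the distance to a point and distances to convex sets were used for lower complexity bounds in [19, Appendix A].

**Example 4.1** Let $M$ be the hyperbolic plane of curvature $-1$, let $a>0$, and let $2\hbar(a)<\alpha<2$. Choose $b\in\,]0,a[$ with $\hbar(b)=2\hbar(a)/\alpha$. Take a triangle with vertices $z,p_1,p_2$ such that

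$$d(z,p_1)=d(z,p_2)=a,\qquad d(p_1,p_2)=2b.$$

Its angle $\theta$ at $p_1$ and at $p_2$ satisfies $\cos\theta=\tanh b/\tanh a$. For $j=1,2$, let $L_j$ be the complete geodesic through $z$ and $p_j$, and put

$$f_j(x):=\cos\theta\;d(x,z)+\sin\theta\;d(x,L_j).$$

These functions are convex [20, Chap. II.2], and $Q=\{z\}$. The ball $\mathbb B(z,a)$ is $a$-admissible and contains $x^0:=p_1$.

The unit vector at $p_j$ pointing to the other base vertex is $v_j=\cos\theta\,e_j+\sin\theta\,n_j$, where $e_j$ is the unit vector pointing to $z$ and $n_j$ is a unit normal to $L_j$. The directional derivative of $f_j$ at $p_j$ in the direction $\xi$ is

$$-\cos\theta\,\langle e_j,\xi\rangle+\sin\theta\,|\langle n_j,\xi\rangle|\ \ge\ \langle-v_j,\xi\rangle .$$

Hence $-v_j\in\partial f_j(p_j)$. With this subgradient and $\alpha_k\equiv\alpha$, the step from $p_j$ has length

$$\alpha f_j(p_j)=\alpha a\cos\theta=\frac{\alpha\tanh b}{\hbar(a)}=2b .$$

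The iterates are therefore $p_1,p_2,p_1,p_2,\dots$, and they do not converge.

## 5 Finite Convergence

In this section $f_i^*<0$ for all $i\in I$. A point of $C$ then satisfies all the inequalities strictly, so (A) includes a Slater condition.

**Theorem 5.1** *If* (A) *holds, then Algorithm 3.1 started from $x^0$ stops at a point of $Q$ after finitely many iterations.*

*Proof* Suppose that it does not stop. By (8), $ct_k>\min_i|f_i^*|>0$ for every active $k$. Since $t_k\to0$, only finitely many indices are active. During $m$ consecutive inactive iterations, the iterate stays fixed and is found to satisfy all $m$ inequalities. It thus belongs to $Q$, and Step 1 stops the algorithm, a contradiction. $\square$

By Remark 3.1(i), this contains [6, Theorem 5.1]. By Remark 3.1(iii), it also gives finite termination on any complete manifold when $C\neq\emptyset$, $\inf_k\alpha_k>0$ and $\sup_k\alpha_k$ is small enough. We finally recover the result for non-negative curvature in [5] and [6, Corollary 5.1], whose hypotheses allow $C$ to be empty.

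**Corollary 5.1** *Suppose that the sectional curvature is non-negative, that $\inf_M\max_jf_j\le f_i^*<0$ for all $i\in I$, and that $0<\inf_k\alpha_k\le\sup_k\alpha_k<2$. Then Algorithm 3.1 stops after finitely many iterations.*

*Proof* Choose $\eta\in\,]0,1[$ with $\sup_k\alpha_k<2\eta$. The same steps are obtained from the levels $\eta f_i^*$ if, at each active index, $\alpha_k$ is replaced by

$$\alpha_k\,\frac{f_{i_k}(x^k)-f_{i_k}^*}{f_{i_k}(x^k)-\eta f_{i_k}^*}\in[\alpha_k,\alpha_k/\eta].$$

The new target set is nonempty, because $\min_i\eta f_i^*>\inf_M\max_jf_j$. Remark 3.1(ii) and Theorem 5.1 now apply. $\square$

## 6 Conclusions

The convergence and finite termination theorems of [6] both follow from the first and second derivative tests for one function on an interval, together with the variation formulas (5). The argument needs a curvature bound only on a ball that is centered at a point of the target set and contains the initial point. It therefore works on any complete manifold, at the price of a parameter range that depends on this ball. Since $\hbar(a)\to0$ as $a\to\infty$, Example 4.1 shows that some such dependence is unavoidable: even in the hyperbolic plane, no constant parameter in $]0,2[$ guarantees convergence for all problems and initial points.
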